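**Letter**

Claude

*Autonomous unpublished manuscript*

# Which Interior Critical Points Can Multi-Timescale Nash-Equilibrium Seeking Reach? Stabilization by the Communication Network

Dear Editor,

This letter asks which critical points of a nonconvex game can be made stable in the multi-timescale multi-agent system (MAS) of Huang, Liu, Kou, and Gui [1] when the communication network may be chosen. We consider scalar actions and points at which no constraint is active. For directed networks with relay nodes and game Jacobians without zero entries, the answer is complete: the Jacobian must have a positive determinant and avoid one explicit M-matrix obstruction, and nothing more is needed. We also construct an undirected network without relays on which the MAS converges globally to a point where every player *maximizes* its own cost.

The MAS in [1] combines a sequential quadratic programming layer with the leader-following estimator of Ye and Hu [2]. Its convergence theorem has no second-order hypothesis. Moreover, at the limit reported in its example, every cost is locally strictly concave in the player's own action. Gradient play can be attracted to points that are not Nash equilibria (NEs) [3], but a trace argument excludes interior points of this kind. The analyses in [2], [4] cannot tell whether the estimator changes this, because they make the estimates accurate enough to inherit the stability of gradient play.

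Stability beyond gradient play has been obtained by redesigning the learning rule. Shamma and Arslan [5] used derivative action to overcome the impossibility result of Hart and Mas-Colell [6] for Jordan's game. Toonsi and Shamma [7], [8] showed that higher-order learning can stabilize every regular completely mixed NE. Their filters are arbitrary linear systems, which must sometimes be unstable. An estimator is far more restricted, since it only averages past actions with nonnegative weights. It is known that a delay can stabilize an oscillator [9], and that delayed terms with gains of both signs can stabilize a chain of integrators [10]. To our knowledge, what a consensus estimator alone can stabilize has not been determined.

The contributions are the following. 1) Two obstructions are shown to hold on every network. 2) They are the only obstructions on digraphs with relays if the Jacobian has no zero entry. A key step is that a nonnegative delay kernel can stabilize a chain of integrators of any length. 3) Undirected graphs with relays suffice for nonsingular bilinear zero-sum games and for Jordan's game. 4) On a suitable undirected graph without relays, one tuning solves a strongly monotone quadratic game and converges to the same point when all costs are negated.

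**Notations:** $\mathbb H=\{s:\operatorname{Re}s\ge0\}$, and $\circ$ is the entrywise product. A Z-matrix has nonpositive off-diagonal entries. Among its eigenvalues of least real part there is a real one, and it is called an M-matrix if that eigenvalue is positive. An M-matrix has a positive diagonal [11]. By continuity, along a path of nonsingular Z-matrices, either all are M-matrices or none is.

**Graph theory fundamentals:** A network is a strongly connected weighted digraph on $n\ge2$ nodes, with adjacency matrix $A=(a_{ij})$, $a_{ii}=0$, and Laplacian $L$. The arc $i\to j$ is present if $a_{ij}>0$, meaning that $i$ listens to $j$. The network is undirected if $A=A^T$. With $C_j=\operatorname{diag}(Ae_j)$, each $L+C_j$ is an M-matrix.

**Problem statement:** Players $1,\dots,N$ have scalar actions and smooth costs $f_i(x_1,\dots,x_N)$. Any further node $p\in\{N+1,\dots,n\}$ is a *relay*: it runs the same algorithm with cost $x_p^2/2$, and its action enters no other cost.

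*Assumption 1:* There are no equality constraints, all inequality constraints are inactive at $\bar x$, and $\partial_if_i(\bar x)=0$ for all $i$.

Near the corresponding equilibrium, the multipliers of [1] obey $\epsilon_2\dot\lambda=-\lambda$ and do not affect stability. The remaining equations are

$$
\begin{aligned}
\epsilon_1\dot x_i&=z_i,\qquad \epsilon_2\dot z_i=-m_iz_i-\partial_if_i(\mathbf y_i),\\
\epsilon_3\dot y_{ij}&=-\sum_k a_{ik}(y_{ij}-y_{kj})-a_{ij}(y_{ij}-x_j),
\end{aligned}\tag{1}
$$

where $m_i,\epsilon_1,\epsilon_2,\epsilon_3>0$. As in [1], [2], the vector $\mathbf y_i=(y_{ij})_j$ holds node $i$'s estimates of all actions, including its own. Let $J=(\partial_j\partial_if_i(\bar x))_{i,j\le N}$.

*Definition 1:* The point $\bar x$ is *attainable* if, for some network and some parameters, the linearization of (1) at the corresponding equilibrium is Hurwitz.

*Definition 2:* $J$ is *blocked* if there are signed permutation matrices $U,V$ such that $UJV$ and $UV$ are both Z-matrices and exactly one of them is an M-matrix.

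Two basic cases are an unstable point of a supermodular game ($U=V=I$) and a point at which $-J$ is an M-matrix ($U=-V=I$).

The transfer function from $x_j$ to $y_{ij}$ is

$$T_{ij}(s)=e_i^T(\epsilon_3sI+L+C_j)^{-1}Ae_j .$$

Its impulse response is nonnegative and $T_{ij}(0)=1$. Hence $|T_{ij}|\le1$ on $\mathbb H$, and $T_{ij}>0$ on $[0,\infty)$. Put $M=\operatorname{diag}(m_1,\dots,m_N)$ and $T=(T_{ij})_{i,j\le N}$. The eigenvalues of the linearization in $\mathbb H$ are the zeros of $\det\Phi$ and of the $\phi_p$, where

$$\Phi(s)=\epsilon_1s(\epsilon_2sI+M)+J\circ T(s),\qquad \phi_p(s)=\epsilon_1s(\epsilon_2s+m_p)+T_{pp}(s)\quad(p>N).\tag{2}$$

**Main results:** We begin with the obstructions. The first is the odd-number argument of delayed feedback control [12]. The second extends the fact that delays do not stabilize cooperative systems [13].

*Theorem 1:* Under Assumption 1, if $\det J\le0$ or $J$ is blocked, then $\bar x$ is not attainable.

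*Proof:* Suppose that $\Phi(s)$ is nonsingular for all real $s\ge0$. Since $\Phi(0)=J$ and $\Phi(s)/(\epsilon_1\epsilon_2s^2)\to I$, we get $\det J>0$. If $UJV$ and $UV$ are Z-matrices, so is $U\Phi(s)V$, being a sum of entrywise positive rescalings of the two. After normalization, this is a path of nonsingular Z-matrices from $UJV$ to $UV$. So $J$ is not blocked. ■

*Remark 1:* A quadratic game with $J=\begin{pmatrix}1&2\\2&1\end{pmatrix}$ has a unique NE, which is unstable for all parameters because $\det J<0$. Thus Theorem 2 of [1] needs a further hypothesis. It is not used here.

The converse uses two standard facts.

- **(F1)** The real or complex system $\dot\xi=\kappa(A_{11}\xi+A_{12}\zeta)$, $\dot\zeta=A_{21}\xi+A_{22}\zeta$ is exponentially stable for small $\kappa>0$ if $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz [14]. The blocks may depend continuously on $\kappa$, with the conditions imposed at $\kappa=0$.
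- **(F2)** Let $F_k$ be continuous and uniformly bounded on $\mathbb H$, let $F_k\to F$ locally uniformly, and let $0\le\varepsilon_k\to0$. If $\det(sM+F)$ has no zero in $\mathbb H$, neither has $\det(\varepsilon_ks^2I+sM+F_k)$ for large $k$. Indeed, $|\varepsilon_ks+m_i|\ge m_i$ confines all such zeros to one compact set.

Let $\mathcal K$ be the convex hull of the kernels $(a/(s+a))^k$ with $a>0$ and integer $k\ge1$. Call a square matrix $X$ *tunable* if

$$\det(sM+X\circ K(s))\neq0\quad\text{on }\mathbb H$$

for some positive diagonal $M$ and some $K$ with entries in $\mathcal K$. Equivalently, $M\dot x=-(X\circ K)x$ is exponentially stable when the kernels are realized by chains of first-order lags. Call $X$ *symmetrically tunable* if one can take $K=K^T$. Both properties are open by (F2), and both survive multiplication by positive scalars. A *cycle matrix* is a $k\times k$ matrix whose nonzero entries form a single $k$-cycle, $k\ge1$.

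*Lemma 1:* A cycle matrix $Y$ with $\det Y>0$ is tunable, with a single kernel $K_i$ for each row $i$.

*Proof:* Let $b(w)=k\sum_{j=1}^{2k}w^j/j$. Then $e^{-b}=(1-w)^k+\sum_{j>2k}c_jw^j$, and $h=\sum_{j>2k}|c_j|w^j$ is entire. The entire function

$$F=\exp(-b+he^{b})=e^{-b}+h+\sum_{l\ge2}\frac{h^le^{(l-1)b}}{l!}$$

has no zeros. Moreover, $F-(1-w)^k$ has nonnegative Taylor coefficients, which vanish up to order $2k$. A Taylor polynomial of $F$ of high degree therefore has no zero in $|w|\le1$ and equals $(1-w)^k+w^kp(w)$, where $p$ has nonnegative coefficients and is divisible by $w^k$. In particular, $p(1)>0$.

Put $w=1/(s+1)$, so that $1-w=sw$. Then $s^k+p(w)\ne0$ on $\mathbb H$. Take $K_1=\dots=K_{k-1}=w$, $K_k=p(w)/(p(1)w^{k-1})$, and $\det M=\det Y/p(1)$. This gives

$$\det\big(sM+\operatorname{diag}(K_i)Y\big)=s^k\det M+\det Y\prod_iK_i=(s^k+p(w))\det M.\qquad■$$

Write $X\leadsto X'$ if there is a continuous path $W(t)$, $0\le t\le1$, of entrywise nonnegative matrices such that $W(0)=\mathbf 1\mathbf 1^T$, $X\circ W(1)=X'$, and every $X\circ W(t)$ is nonsingular.

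*Lemma 2:* If $X\leadsto X'$ and $X'$ is tunable, then so is $X$. The same holds for symmetric tunability if every $W(t)$ is symmetric.

*Proof:* By openness and compactness, we may add a small positive constant to all entries of the path. Take a fine partition of $[0,1]$, and let $W,W'$ be the values at adjacent points. Then $2W'\ge W$ entrywise. With $Y=X\circ W$ and $Y'=2X\circ W'$, the matrix $Y^{-1}Y'$ is close to $2I$.

Suppose that $(M,K)$ tunes $Y$, and consider

$$M\dot x=-(Y\circ K)x-(Y'-Y)\xi,\qquad\dot\xi=\kappa(x-\xi).$$

The reduced system is $\dot\xi=-\kappa Y^{-1}Y'\xi$, so (F1) gives stability for small $\kappa$. Thus $Y'$ is tuned by the kernels $\theta_{ij}K_{ij}+(1-\theta_{ij})\kappa/(s+\kappa)$, where $\theta_{ij}=W_{ij}/(2W'_{ij})$. Symmetry is preserved. Repeat this step from $t=1$ to $t=0$. ■

Suppose now that $J$ has no zero entry. Give each pair $(u,v)$, loops included, the sign $e(u,v)=-\operatorname{sgn}J_{uv}$, and give each cycle the product of the signs of its arcs. For a permutation $\sigma$, let $J_\sigma$ retain only the entries $J_{u\sigma(u)}$. A cycle of sign $\tau$ contributes the sign $-\tau$ to $\det J_\sigma$.

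If $\sigma$ has at least two cycles, a *tour* of $\sigma$ is formed as follows. Choose a nonempty path along each cycle, from a vertex $u_l$ to a vertex $v_l$, possibly the same one. Then join these paths, in any cyclic order, by connecting arcs $(v_l,u_{l+1})$. The next proof adds players on a slower timescale, an idea due to Fisher and Fuller [15].

*Lemma 3:* Let $J$ have no zero entry, $\det J>0$, and $J\leadsto J_\sigma$. If $\sigma$ has a negative tour $\rho$, then $J$ is tunable.

*Proof:* The only cycles formed by the arcs of $\sigma$ and $\rho$ are those of $\sigma$ and $\rho$ itself, which meets them all. If $\rho$ visits every vertex, the determinant is therefore positive on the segment from $J_\sigma$ to $J_\rho$, and Lemmas 1 and 2 apply.

Otherwise, let $R$ be the vertex set of $\rho$, let $O$ be its complement, and let $X$ retain the entries of $J$ on $\sigma$ and $\rho$. The connecting arcs do not affect the determinant, so $J\leadsto X$ and $\det X>0$. Only $\rho$ contributes to $\det X_{RR}$. Hence $\det X_{RR}>0$, and $X_{RR}$ is tunable by Lemmas 1 and 2.

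Let $Q_l$ be the part of the $l$th cycle outside the tour, and eliminate $x_R$ from $(Xx)_R=0$. Row $v_l$ makes $x_{u_{l+1}}$ a nonzero multiple of $x_{\sigma(v_l)}$. Here $\sigma(v_l)$ is the first vertex of $Q_l$, or is $u_l$ if $Q_l$ is empty. Each row $o\in O$ involves only $x_{\sigma(o)}$. Thus the Schur complement $Y$ of $X_{RR}$ links the end of each nonempty $Q_l$ to the start of the preceding nonempty one. So $Y$ is a cycle matrix, and $\det Y=\det X/\det X_{RR}>0$.

In the rows of $R$, use the tuning of $X_{RR}$, with arbitrary kernels on $X_{RO}$. In the rows of $O$, use $m_i/\kappa$ and $K_i(s/\kappa)$, where $(m_i,K_i)$ tune $Y$ as in Lemma 1. By (F1), this tunes $X$ for small $\kappa$. Lemma 2 finishes the proof. ■

Next we realize a tuning by an actual network.

*Lemma 4:* Under Assumption 1, if $J$ is tunable, then $\bar x$ is attainable. If $J$ has zero diagonal and is symmetrically tunable, the network can be undirected. In both cases $\epsilon_1$ and $\epsilon_3$ may be prescribed, and every sufficiently small $\epsilon_2$ works.

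*Proof:* Rescaling $A$, the $m_i$, and $\epsilon_2$, we may assume $\epsilon_1=\epsilon_3=1$. Let $(M,K)$ tune $J$. By (F2), fix $d$ so large that $\det(sM+\frac d{s+d}J\circ K)\ne0$ on $\mathbb H$.

For each term $\theta(a/(s+a))^k$ of $K_{ij}$, add a path from $i$ to $j$ through $k$ new relays. Give each of its $k+1$ arcs the weight $(\delta\theta a^k)^{1/(k+1)}$. In the undirected case, do this only for $i<j$, with two-way arcs. Let $A_\delta$ be the resulting adjacency matrix. Set $\gamma_u=a$ on the relays of that path and $\gamma_u=d$ on the players. Finally, add $q$ *reservoir* relays, each joined in both directions to every earlier node $u$ with weight $\gamma_u/q$. The graph is strongly connected.

For $j\le N$, let $\xi_j$ be the reservoir's average estimate of $x_j$. Deviations from this average decay and affect no other node, while

$$q\dot\xi_j=\sum_u\gamma_u(y_{uj}-\xi_j)+d(x_j-\xi_j).\tag{3}$$

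With $\xi_j$ frozen at zero, the transfer function from $x_j$ to $y_{uj}$ is

$$\hat T_{uj}=\sum_{l\ge1}\big[(\Delta_j^{-1}A_\delta)^l\big]_{uj},\qquad \Delta_j=\operatorname{diag}(s+\gamma_u+o(1))\quad(\delta\to0).$$

This is a sum over walks from $u$ to $j$. For players $i,j$, with $i\ne j$ in the undirected case, the added paths from $i$ to $j$ contribute $\delta K_{ij}/(s+d)+o(\delta)$. Every other walk uses all arcs of some added path and at least one more step, so it contributes $o(\delta)$. The long walks sum to $o(\delta)$ by a geometric bound. Hence, uniformly on $\mathbb H$,

$$\frac d\delta\,J\circ\hat T\longrightarrow\frac d{s+d}\,J\circ K.\tag{4}$$

Give the players the matrix $(\delta/d)M$, and first set $\epsilon_2=0$. For small $\delta$, the system with $\xi$ frozen is stable by (F2). Its steady state satisfies $y_{uj}=\xi_j+\hat T_{uj}(0)(x_j-\xi_j)$, and therefore $J\xi+(J\circ\hat T(0))(x-\xi)=0$. By (3) and (4), the reduced system is

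$$q\dot\xi=-\frac{d^2}\delta\,(I+o(1))\,\xi .$$

Fix $\delta$ small, and then take $q$ large. By (F1) and (F2), $\det\Phi\ne0$ on $\mathbb H$ for all small $\epsilon_2$.

Finally, a zero of $\phi_p$ in $\mathbb H$ must satisfy $|s|\le1/m_p$. For large $m_p$ and $\epsilon_2\le1$, we have $\operatorname{Re}\phi_p>0$ there, because $T_{pp}(0)=1$. ■

*Theorem 2:* Under Assumption 1, let $J$ have no zero entry. Then $\bar x$ is attainable, with directed networks and relays allowed, if and only if $\det J>0$ and $J$ is not blocked.

*Proof:* By Theorem 1 and Lemma 4, it suffices to assume that $\det J>0$ and $J$ is not tunable, and to show that $J$ is blocked. Let $\mathcal S=\{\sigma:J\leadsto J_\sigma\}$.

*Step 1: properties of $\mathcal S$.* In one row, keep an entry whose term in the Laplace expansion is positive, and shrink the others linearly to zero. The determinant stays positive. Doing this in every row shows that $\mathcal S\ne\emptyset$. We claim:

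- **(a)** If $\sigma\in\mathcal S$, $\det J_{\sigma'}>0$, and $\sigma^{-1}\sigma'$ has only one nontrivial cycle, then $\sigma'\in\mathcal S$.
- **(b)** Every cycle of length at least two of a $\sigma\in\mathcal S$ is positive.
- **(c)** If all non-loop arcs of $\sigma\in\mathcal S$ are positive, and $v,u$ lie on different cycles, then $e(v,u)$ depends only on that ordered pair of cycles.

For (a), only $\sigma$ and $\sigma'$ contribute to the determinant on the segment from $J_\sigma$ to $J_{\sigma'}$. By Lemmas 1–3, each $\sigma\in\mathcal S$ has at least two cycles, and all its tours are positive. For (b), take $u\ne v$ on a cycle and four tours that differ only in using the paths from $u$ to $u$, $v$ to $v$, $u$ to $v$, and $v$ to $u$. The product of their signs is the sign of that cycle. For (c), the sign of a tour is the product of the signs of its connecting arcs, whose endpoints can be varied independently.

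*Step 2: a permutation with fewest cycles.* Choose such a $\sigma\in\mathcal S$, with cycles $\Gamma_1,\dots,\Gamma_r$ of signs $\tau_1,\dots,\tau_r$. If none were positive, (b) would make $J_\sigma$ positive diagonal, and $J$ would be tunable by Lemmas 1 and 2. As $\det J_\sigma>0$, at least two cycles are positive.

Replacing $J$ by $SJS$ with $S=\operatorname{diag}(\pm1)$ affects neither the hypotheses nor the conclusion. By (b), we may thus assume that every arc of $\Gamma_k$ has sign $\tau_k$. By (c), all arcs from $\Gamma_k$ to $\Gamma_l$ have a common sign $e_{kl}$ for $k\ne l$.

Open any two or more cycles at one arc each and join them into a single cycle. By (a) and minimality, the new permutation has a negative determinant term. This says that the signs $-\tau_ke_{kl}$ have product $1$ around every cycle of distinct indices. Hence there are signs $c_k$ with

$$e_{kl}=-\tau_kc_kc_l\qquad(k\ne l).\tag{5}$$

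A *chord* is a pair $(u,v)$ on one cycle with $v\ne\sigma(u)$, where $v=u$ is allowed. Chords occur only on cycles of length at least two, which are positive.

*Step 3: all chords are negative.* For $u\in\Gamma_k$ and $v\in\Gamma_l$, the sign of $J_{uv}$ is then $-\tau_kc_kc_l$ if $v=\sigma(u)$, and $\tau_kc_kc_l$ otherwise. Regard $\tau$ and $c$ as functions of the vertex, and let $\Pi e_u=e_{\sigma(u)}$. Put $U=\operatorname{diag}(-\tau c)$ and $V=\operatorname{diag}(c)\Pi$.

Then $UJV$ is a Z-matrix. It is joined through nonsingular Z-matrices to the positive diagonal matrix $UJ_\sigma V$, so it is an M-matrix. Also, $UV=\operatorname{diag}(-\tau)\Pi$ is a Z-matrix whose diagonal is nonpositive on the positive cycles. So $J$ is blocked.

*Step 4: some chord $(u,v)$ is positive.* Number the cycles so that this chord lies on $\Gamma_1$ and $D':=\Gamma_2$ is positive. By (5), $e_{12}=e_{21}$. Changing the sign of $S$ on $\Gamma_2$ if necessary, we make both positive, so that $c_1=-c_2$. The chord splits $\Gamma_1$ into a cycle $D$, running from $v$ to $u$ and back along the chord, and a nonempty path $P$.

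A *transfer* removes a proper subpath from one cycle, closes the gap, and inserts the subpath into another cycle. It changes three values of the permutation. If all arcs of the two cycles are positive before and after, the result lies in $\mathcal S$ by (a), and (c) applies to it.

Transfer $P$ into $D'$. If $r\ge3$, then (c) gives $e_{31}=e_{32}$, contradicting (5). Hence $r=2$. By (c), the arcs between $D$ and $P$ have the same signs as those between $D$ and $D'$. So all arcs joining two different sets among $D,P,D'$ are positive.

Any two vertices in the same set can be placed on different cycles by transfers that use only positive arcs:

- If they lie in $P$, write $P=P_1P_2$ with one vertex in each part. Starting from $\sigma$, transfer $P_2$ into $D'$.
- If they lie in $D'$, write $D'=Q_1Q_2$ likewise. Starting from $\sigma$, transfer $P$ to form the cycle $PQ_1Q_2$, and then transfer $Q_2$ into $D$.
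- If they lie in $D$, first transfer $P$ into $D'$, and then apply the previous case with $D$ and $D'$ exchanged.

In each result, some vertex of $D$ and some vertex of $D'$ lie on different cycles. By (c), all arcs between the two cycles are positive. Therefore $e(u',v')=1$ for all $u'\ne v'$, and $J$ is a Z-matrix. Since $J\leadsto J_\sigma$ and $J_\sigma$ has a zero diagonal entry, $J$ is not an M-matrix. So $J$ is blocked, with $U=V=I$. ■

*Remark 2:* At most $N!\,8^N$ of the $2^{N^2}$ sign patterns without zeros contain a blocked matrix. For all other patterns, $\det J>0$ alone decides attainability, however concave the costs are in the players' own actions.

We now turn to undirected graphs, the setting of [1]. The following lemma uses the phase mechanism of [9].

*Lemma 5:* Let $G$ be a strictly proper real rational function with reduced denominator $G_0$. Suppose that its poles lie outside $\mathbb H$, except possibly for a simple pole at $0$ with positive residue. If $\omega>0$ and $\operatorname{Im}G(\mathrm i\omega)>0$, then the polynomials $G_0(s)\,[s\pm\mathrm i\omega(1+\eta G(s))]$ are Hurwitz for small $\eta>0$.

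*Proof:* By conjugation, it suffices to treat the minus sign. As $\eta\to0$, the roots tend to $\mathrm i\omega$ and to the poles of $G$. The root near $\mathrm i\omega$ has real part $-\eta\omega\operatorname{Im}G(\mathrm i\omega)+O(\eta^2)$. The root near $0$, if there is one, equals $-\eta\operatorname{Res}_0G+O(\eta^2)$. ■

*Theorem 3:* Under Assumption 1, $\bar x$ is attainable on an undirected network with relays in each of the following cases:

1) $J$ is skew-symmetric and nonsingular, as in a nonsingular bilinear zero-sum game.
2) $N\ge3$ and $J$ is a cycle matrix with $\det J>0$, as in Jordan's game.

*Proof:* By Lemma 4, it suffices to prove symmetric tunability. In case 2), no two opposite entries of $J$ are both nonzero, so the kernels of Lemma 1 can be placed symmetrically.

In case 1), apply the shrinking procedure of Step 1 to the Pfaffian, with symmetric weights. By Lemma 2, it remains to tune blocks $\begin{pmatrix}0&\alpha\\-\alpha&0\end{pmatrix}$, whose characteristic function is $m^2s^2+\alpha^2K^2$. Apply Lemma 5 with $G=(s+1)^{-3}$ and $\omega=3$, for which $\operatorname{Im}G(3\mathrm i)=18/1000$. By (F2), we may take $m=|\alpha|/(3+3\eta)$ and $K=(a/(s+a)+\eta G)/(1+\eta)$ with $a$ large. ■

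*Theorem 4:* There exist an unconstrained quadratic game with $J+J^T$ negative definite, an undirected network without relays, a matrix $M=mI$, and time constants such that (1) converges globally and exponentially to the critical point. At this point, every player is at the unique global maximum of its cost over its own action. With the same network and parameters, (1) also converges to this point when all costs are negated.

*Proof:* The players are the pairs $(c,k)\in\mathbb Z_4\times\{1,\dots,\ell\}$, with $c$ indexing four groups. The *partner* of $i=(c,k)$ is $i'=(c+2,k)$. Put $a=1/8$ and $g=\sqrt{a\eta\ell}$. Join any two players in one group with weight $g/\ell$, any two in adjacent groups with weight $1/\ell$, and partners with weight $a$. Let

$$f_i=\pm x_ix_{i'}-\nu x_i^2/2,$$

with the plus sign in groups $0,1$ and the minus sign in groups $2,3$. Then $J+J^T=-2\nu I$. Take $\epsilon_1=\epsilon_3=1$ and $m=a/(4g)$.

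By symmetry, all $T_{i'i}$ equal one function $T_*$. For $\nu=\epsilon_2=0$, both games have $\det\Phi=(m^2s^2+T_*^2)^{2\ell}$. By (F2), conjugation, and linearity of (1), it suffices to show that $ms-\mathrm iT_*\ne0$ on $\mathbb H$.

Consider the estimates of the action $x$ of player $(0,1)$, multiplied by $g$. Their response to $x$ takes five values: $Y_0$ at that player, $Y_2$ at its partner, $U_0$ and $U_2$ on the rest of groups $0$ and $2$, and $U_1$ on groups $1$ and $3$. Fix $\eta$ and let $\ell\to\infty$. Up to coefficients of order $1/g$, (1) gives

$$
\begin{aligned}
g^{-1}\dot Y_0&=U_0-Y_0,& g^{-1}\dot Y_2&=U_2-Y_2+ax,\\
\dot U_0&=2(U_1-U_0)+a(U_2-U_0)+a\eta x,&\dot U_1&=U_0+U_2-2U_1,\\
\dot U_2&=2(U_1-U_2)+a(U_0-U_2).
\end{aligned}
$$

The required condition follows if this system, closed by $\dot x=(4\mathrm i/a)Y_2$, is stable. Its fast part is stable. In the reduced system $Y_2=a(1+\eta G)x$, where

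$$G(s)=\frac14\left(\frac1s-\frac2{s+9/4}+\frac1{s+4}\right),\qquad\operatorname{Im}G(4\mathrm i)=\frac{32}{337}-\frac3{32}>0 .$$

Choose $\eta$ by Lemma 5 with $\omega=4$, and then choose $\ell$ large by (F1). ■

**Numerical examples:** First, take the five costs in [1] without their constraints. They are stationary at the reported point $(3/2,9/4,-19/48,-1/6,1/12)$, which does not satisfy the printed constraint $h_1=0$. At this point $-J$ has a positive diagonal and is strictly row diagonally dominant. Since $N=5$, it follows that $\det J<0$. By Theorem 1, no network makes this point exponentially stable in the unconstrained game.

Second, stabilization already occurs with five nodes. Let

$$f_1=x_1x_2-\nu x_1^2/2,\qquad f_2=-x_1x_2-\nu x_2^2/2,$$

and let nodes $3,4,5$ be relays. Take $a_{12}=a_{21}=a_{15}=\beta$, $a_{54}=a_{43}=a_{32}=1$, $m_1=m_2=1/6$, and $\epsilon_1=\epsilon_3=1$. With $Q=(s+2)(s+1)^2$, letting $\beta\to\infty$ gives

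$$T_{21}\to\frac{2(s+1)^3}{3(s+1)^3-1},\qquad T_{12}\to\frac{Q+1}{2Q-1}.$$

For $\nu=\epsilon_2=0$, the limiting characteristic polynomial is

$$6s^8+42s^7+192s^6+679s^5+1573s^4+2279s^3+2022s^2+1008s+216 .$$

Write its value at $s=\mathrm i\omega$ as $E_0(\omega^2)+\mathrm i\omega E_1(\omega^2)$. The signs are as follows.

| $\omega^2$ | 0 | 1/4 | 1 | 2 | 5 | 23/2 | 12 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $E_0$ | + | − | − | + | + | − | − | + |
| $E_1$ | + | + | − | − | + | + | − | − |

The roots of $E_0$ and $E_1$ are positive and interlace, so the polynomial is Hurwitz by the Hermite–Biehler theorem. Hence, for large $\beta,m_3,m_4,m_5$ and small $\epsilon_2,|\nu|$, the MAS converges exponentially to the origin. For $\nu=0$ the game is matching pennies, in which gradient play cycles. For $\nu>0$ both players end at their worst responses.

**Conclusion:** The estimation layer changes which critical points the multi-timescale MAS can reach. For scalar actions, inactive constraints, and Jacobians without zero entries, a directed network with relays can stabilize exactly the unblocked points with $\det J>0$. Even on an undirected network without relays, global exponential convergence does not certify that the limit is a local NE for any player. We have not bounded the size of the general constructions. A full classification for undirected networks, and one for active constraints, remain open.
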